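# Robust Decomposable Divergences Exist in Uniformly Estimable Models of Bounded Local Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a decomposable divergence amounts to minimizing an average loss, with no density smoothing. The familiar choices can have spurious global minimizers, even in location-scale models. We ask when some decomposable divergence is free of this defect. We assume that subsets of the model of a fixed total variation diameter have, uniformly, the covering numbers of a $p$-dimensional set, and that some estimator is uniformly consistent on pure data. Neither compactness nor smoothness is assumed. Under these conditions there is a single Fisher consistent loss whose global minimizer has total variation bias at most $\varepsilon\{C_0\,p\log(1/\varepsilon)+B\}$, at every member of the model and every contamination level $\varepsilon$. Here $C_0$ is universal and $B$ depends only on the constants in the assumptions. A uniform finite sample bound also holds. In one model with $p=2$, no decomposable divergence improves on the order $\varepsilon\log(1/\varepsilon)$. The theorem covers the usual location-scale families, and normal mixtures with weights bounded below and unrestricted means and variances. It is an existence theorem, and the loss depends on the model.

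## 1 Introduction

Let $\{f_\theta:\theta\in\Theta\}$ be a family of densities. Following Broniatowski et al. (2012), call a divergence *decomposable* if the data generating distribution $G$ enters its $\theta$-dependent part only through an expectation. The corresponding estimator is the $M$-estimator
$$\hat\theta_n=\arg\min_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\rho_\theta(X_i)\tag{1.1}$$
for some loss $\rho$. The density power divergence (DPD) of Basu et al. (1998) has
$$\rho_\theta=\int f_\theta^{1+\alpha}-\Big(1+\frac1\alpha\Big)f_\theta^\alpha .$$
The bridge divergences of Kuchibhotla, Mukherjee and Basu (2017) are, after an increasing transformation, based on
$$\rho_\theta=-\frac{\lambda+(1-\lambda)f_\theta^\alpha}{\{\lambda+(1-\lambda)\int f_\theta^{1+\alpha}\}^{\alpha/(1+\alpha)}},\qquad 0\le\lambda<1,\ \alpha>0 .\tag{1.2}$$
The case $\lambda=0$ is the logarithmic DPD of Jones et al. (2001) and Fujisawa and Eguchi (2008). Kobayashi (2025) gives a wider family of the same kind.

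Kuchibhotla et al. (2017) sought robust $M$-estimators for general parameters, and found that the difficulty lies in the global minimizer. They proved that every objective (1.2) is unbounded below in location-scale families, and compared this with the unbounded likelihood of normal mixtures. They found no such failure for the DPD. We shall see that in normal mixtures the DPD also fails to be uniformly robust. This raises a more basic question. Do these failures belong to particular formulas, or to the form (1.1) itself?

Outside the form (1.1), general solutions are known. The minimum total variation functional has bias at most $2\varepsilon$ (Donoho and Liu, 1988). Yatracos (1985), Baraud et al. (2017) and Baraud (2021) construct estimators that are robust in very general models, but they minimize a supremum of tests, not an average.

Within the form (1.1), much less is known. Birgé and Massart (1993) analyze a given loss. Kernel losses are robust in any model, but in the weaker kernel distance (Chérief-Abdellatif and Alquier, 2022). For $N$ candidate distributions, the flattened likelihood of Gopi et al. (2020) has total variation error of order $\sqrt{\varepsilon\log N}$. Results for finite models do not settle our question. A loss built on a net is tied to one resolution and is not Fisher consistent off the net. Moreover, a location-scale family has no finite net at all.

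The main contributions of this paper are the following.

1. We prove that every uniformly estimable model of bounded local dimension, in the sense of (C1) and (C2) below, carries a decomposable divergence with no spurious global minimizers. One loss serves all $\theta$, all $\varepsilon$ and all sample sizes. Its total variation bias is $O(\varepsilon\log(1/\varepsilon))$, uniformly over the model.
2. We give one compact model in which every decomposable divergence has bias at least of this order, for all small $\varepsilon$. So in the worst case over these models, the form (1.1) costs exactly one logarithm.
3. We verify the assumptions for location-scale families with a bounded variation condition, and for normal mixtures with weights bounded below.

The rest of the paper is organized as follows. Section 2 states the main theorem. Section 3 constructs the loss on totally bounded models. Section 4 constructs a loss that separates distant parameters, and Section 5 joins the two. Section 6 gives the lower bound and Section 7 the examples. Section 8 has some closing remarks.

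## 2 Set Up and Main Result

The densities $f_\theta$ are taken with respect to a $\sigma$-finite measure $\mu$, and $F_\theta$ denotes the corresponding distribution. We identify $\theta$ with $F_\theta$. Let $d$ be the total variation distance, so that $d(\theta,\eta)=\frac12\int|f_\theta-f_\eta|$. Write $G\varphi=\int\varphi\,dG$ and $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$. We often use
$$|G\varphi-G'\varphi|\le d(G,G')\operatorname{osc}\varphi .$$
The empirical distribution is $P_n$. For a loss $\rho$ put
$$D(\theta,\eta)=F_\theta(\rho_\eta-\rho_\theta).$$
We say that $\rho$ *defines a divergence* on the model if $D(\theta,\eta)>0$ whenever $\eta\neq\theta$. This is Fisher consistency.

Fix $\delta\in(0,1]$, $p\ge0$, $a\ge\max(1,2p)$ and a positive integer $k_0$. Put
$$H(r)=a+p\log(1/r),\qquad 0<r\le1 .$$

**(C1)** For each $r\in(0,1]$, every subset of $\Theta$ of diameter at most $\delta$ can be partitioned into at most $e^{H(r)}$ sets of diameter at most $r$.

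**(C2)** There is a density estimator $T$ based on $k_0$ observations such that $F_\theta^{k_0}\{d(T,F_\theta)\le\delta/2\}\ge2/3$ for all $\theta$.

**Theorem 2.1.** *Assume (C1) and (C2). There is a loss $\rho$ that defines a divergence, with each $\rho_\theta$ bounded and $\theta\mapsto\rho_\theta$ uniformly continuous in supremum norm, for which the following holds. Put*
$$b(\varepsilon)=\varepsilon\{C_0\,p\log_+(1/\varepsilon)+B\},\qquad b(0)=0,$$
*where $C_0$ is a universal constant and $B$ depends only on $(a,p,\delta,k_0)$. Let $\theta\in\Theta$, and let $G$ be any distribution with $d(G,F_\theta)\le\varepsilon$.*

*(i) Every $\eta\in\Theta$ with $G\rho_\eta\le G\rho_\theta$ satisfies $d(\eta,\theta)\le b(\varepsilon)$.*

*(ii) For an iid sample of size $n\ge2$ from $G$, with probability at least $1-1/n$, every $\eta\in\Theta$ with $P_n\rho_\eta\le P_n\rho_\theta$ satisfies*
$$d(\eta,\theta)\le b\Big(\varepsilon+B\sqrt{(\log n)/n}\Big).$$

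**Remark 2.1.** The conclusions apply in particular to every global minimizer over the whole of $\Theta$. Since $G$ need not have a density, they cover point contamination anywhere in the sample space. This includes both the inner and the outer contamination of Kuchibhotla et al. (2017). ⋄

**Remark 2.2.** Condition (C2) concerns pure data only, and $T$ need not be robust. It holds whenever the model has any uniformly consistent sequence of estimators. In particular it holds for totally bounded models (Yatracos, 1985). ⋄

## 3 Totally Bounded Models

In this section we assume that $\Theta$ itself can be partitioned into at most $e^{H(r)}$ sets of diameter at most $r$, for each $r\in(0,1]$.

The functions $uH(u)$ and $uH(u)^2$ increase on $(0,1]$, because $a\ge2p$. Let $C_0\ge1$ be a universal constant, to be fixed in Lemma 3.3. For $0<d\le1$ define $u=u(d)\in(0,1]$ and $K(d)$ by
$$d=C_0uH(u),\qquad K(d)=C_0H(u)=d/u .\tag{3.1}$$

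**Theorem 3.1.** *Under the assumption of this section, there is a loss $\rho$ such that for all $\theta\neq\eta$, with $d=d(\theta,\eta)$,*
$$K(d)\,D(\theta,\eta)\ \ge\ d^2+\operatorname{osc}^2(\rho_\eta-\rho_\theta),\tag{3.2}$$
$$\|\rho_\eta-\rho_\theta\|_\infty\le K(d)\,d\le C_0^2a^2 .\tag{3.3}$$

To see why (3.2) is useful, suppose that $d(G,F_\theta)\le\varepsilon\le1$ and $G\rho_\eta\le G\rho_\theta$. Then $D(\theta,\eta)\le\varepsilon\operatorname{osc}(\rho_\eta-\rho_\theta)$. Completing the square in (3.2) gives $d\le K(d)\varepsilon/2$. Hence $u\le\varepsilon$ and $d\le C_0\varepsilon H(\varepsilon)$.

We prove the theorem by duality, in the spirit of the cyclic monotonicity theorem of Rockafellar (1966). Let $V\subset\Theta$ be finite, with at least two points. An *edge* is an ordered pair $e=(i,j)$ of distinct points of $V$. Write $d_e=d(i,j)$, $u_e=u(d_e)$, $K_e=K(d_e)$ and $\nabla_eg=g_j-g_i$. A *flow* assigns to each edge $e=(i,j)$ a function
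$$\Psi_e=\gamma_e(f_i+Y_e)\in L^1(\mu),\qquad \gamma_e>0,\quad \int Y_e=0 .$$
Put $\|Y_e\|=\frac12\int|Y_e|$. The *net inflow* at $i$ is $\sum_j(\Psi_{(j,i)}-\Psi_{(i,j)})$. The flow is *balanced* if all net inflows vanish.

The next lemma is related to the localization of electrical flows. For undirected graphs on $N$ vertices, Schild et al. (2018) bounded the norm of the entrywise absolute transfer current matrix by $O(\log^2N)$. Gurel-Gurevich et al. (2026) obtained the sharp order $\log N$, and the use of entropy dissipation along the heat kernel is theirs. We need directed graphs, and a bound that depends on the scale of the edges but not on the number of vertices.

Given a flow and a positive probability vector $\pi$ on $V$, call a nonzero edge function $\varphi\ge0$ *admissible* if
$$\sum_{e\ni i}\gamma_e\varphi_e^2\le\pi_i\quad\text{for all }i .$$
The sum is over incoming and outgoing edges. Put $H[\varphi]=H(r\wedge1)$, where $r$ is the smallest nonzero value of $\varphi$. In this section $C,C',C''$ are universal constants that do not depend on $C_0$.

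**Lemma 3.2.** *Let the flow be balanced. Suppose $\|Y_e\|\le\sum_l\beta_l\varphi^l_e$ for all $e$, with finitely many admissible $\varphi^l$ and $\beta_l\ge0$. Then for every admissible $\varphi$,*
$$\sum_e\gamma_e\varphi_ed_e\le C\Big\{H[\varphi]+\sum_l\beta_l\min\big(H[\varphi],H[\varphi^l]\big)\Big\}.$$

*Proof.* **Step 1: additional edges.** For each integer $s\ge0$, partition $V$ into at most $e^{H(2^{-s})}$ cells of diameter at most $2^{-s}$. For distinct $i,j$ in one such cell $A$, add a parallel edge $(i,j)$ with
$$\gamma=2^s\pi_i\pi_j/\pi(A),\qquad Y=(f_j-f_i)/2 .$$
Only finitely many edges are added. The added flow is symmetric in $i$ and $j$, so the enlarged flow is balanced.

Let $\varphi^{\rm new}$ equal $\|Y_e\|$ on the new edges and zero on the old ones. It is admissible or zero, since $\sum_s2^{s+1}4^{-s-1}=1$. Extend $\varphi$ and the $\varphi^l$ by zero. Sums now run over all edges.

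Define a Markov generator by
$$(\mathcal Lg)_i=\pi_i^{-1}\sum_{e=(j,i)}\gamma_e(g_j-g_i).$$
Integrating the balance equations shows that the total $\gamma$ entering each vertex equals the total leaving it. So $\pi$ is stationary. The chain is irreducible. Put
$$h_t(i,v)=e^{t\mathcal L}(i,v)/\pi_v,\qquad I(t)=\sum_{i,v}\pi_i\pi_v\,h_t(i,v)\log h_t(i,v).$$
Thus $I(t)$ is the mutual information between the states of the stationary chain at times $0$ and $t$.

**Step 2: an information bound.** The new edges of level $s$ act as follows. At the rings of an independent Poisson clock of rate $2^s$, the state is redrawn from $\pi$ conditioned on its current cell. Each such redraw preserves $\pi$, and so does the motion along the old edges.

Let $s^*$ be the smallest level whose clock rings in $[0,t]$. Given all the clocks, the initial and final states are conditionally independent given the cell at that ring. The clocks are independent of the initial state. Therefore $I(t)\le\mathbb E\,H(2^{-s^*})$.

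Since $\mathbb P(s^*>s)\le e^{-2^st}$, we have $\mathbb Es^*\le\log_2(1/t)+2$ for $t\le1$. Hence
$$I(t)\le2H(t),\qquad0<t\le1.\tag{3.4}$$

**Step 3: entropy dissipation.** Put $\mathcal E(g)=\sum_e\gamma_e(\nabla_e\sqrt g)^2$. If $g>0$ and $\partial_tg=\mathcal Lg$, the balance of $\gamma$ gives
$$-\frac d{dt}\sum_i\pi_ig_i\log g_i=\sum_{e=(j,i)}\gamma_e\Big(g_j\log\frac{g_j}{g_i}-g_j+g_i\Big)\ge\mathcal E(g).$$
Here we used $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. The adjoint generator is obtained by reversing the edges, so the same inequality holds for it. Consequently
$$\sum_v\pi_v\mathcal E(h_t(\cdot,v))\le-I'(t),\qquad\sum_v\pi_v\mathcal E(h_t(v,\cdot))\le-I'(t).\tag{3.5}$$

Let $\psi$ be admissible, with nonzero values at least $r$. Let $g\ge0$ satisfy $\sum_i\pi_ig_i=1$. Then
$$\sum_e\gamma_e\psi_e|\nabla_eg|\le\min\big\{\sqrt{2\mathcal E(g)},\ 1/r\big\}.\tag{3.6}$$
The first bound follows from the Cauchy–Schwarz inequality and $(\sqrt{g_i}+\sqrt{g_j})^2\le2(g_i+g_j)$. The second follows from $\psi_e\le\psi_e^2/r$ and $|\nabla_eg|\le g_i+g_j$.

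For admissible $\psi,\psi'$ define
$$\Gamma(\psi,\psi')=2\int_0^\infty\sum_v\pi_v\Big(\sum_e\gamma_e\psi_e|\nabla_eh_t(\cdot,v)|\Big)\Big(\sum_e\gamma_e\psi'_e|\nabla_eh_t(v,\cdot)|\Big)dt .$$
Suppose that one of $\psi,\psi'$ has nonzero values at least $r$, where $r\le1$. For that factor use the second bound of (3.6) when $t<r^2$. Use the first bound everywhere else. By (3.5),
$$\Gamma(\psi,\psi')\le\frac2r\int_0^{r^2}\sqrt{-2I'(t)}\,dt+4I(r^2).$$
The Cauchy–Schwarz inequality on dyadic intervals gives
$$\int_0^{r^2}\sqrt{-I'(t)}\,dt\le\sum_{s\ge1}\sqrt{2^{-s}r^2\,I(2^{-s}r^2)} .$$
By (3.4), $I(2^{-s}r^2)\le2(s+2)H(r)$ for $s\ge0$. Since $H\ge1$, we conclude that
$$\Gamma(\psi,\psi')\le C\min(H[\psi],H[\psi']).\tag{3.7}$$

**Step 4: solving the balance equations.** Regard $f=(f_i)$ as an $L^1$-valued function on $V$. Balance says that
$$\pi_i(\mathcal Lf)_i=\sum_{e=(i,j)}\gamma_eY_e-\sum_{e=(j,i)}\gamma_eY_e .$$
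Hence $(e^{t\mathcal L}\mathcal Lf)_v=-\sum_{e'}\gamma_{e'}Y_{e'}\nabla_{e'}h_t(v,\cdot)$. Also
$$f-\sum_i\pi_if_i=-2\int_0^\infty e^{t\mathcal L}e^{t\mathcal L}\mathcal Lf\,dt .$$
Combining these two identities,
$$\nabla_ef=2\int_0^\infty\sum_v\pi_v\,\nabla_eh_t(\cdot,v)\sum_{e'}\gamma_{e'}Y_{e'}\nabla_{e'}h_t(v,\cdot)\,dt .$$
Take norms, multiply by $\gamma_e\varphi_e$ and sum. This yields
$$\sum_e\gamma_e\varphi_ed_e\le\Gamma(\varphi,\varphi^{\rm new})+\sum_l\beta_l\Gamma(\varphi,\varphi^l).$$
Now apply (3.7). ∎

Define the *cost* of a flow as
$$\sum_e\gamma_e\Big(\frac{K_e}4\|Y_e\|^2-\frac{d_e^2}{K_e}\Big).$$

**Lemma 3.3.** *If $C_0$ is a sufficiently large universal constant, every balanced flow has non-negative cost.*

*Proof.* Put $z_e=\max(u_e,\|Y_e\|)$. Define the integer $m(e)\ge0$ by $2^{m(e)}a\le H(u_e)<2^{m(e)+1}a$. Fix a value $m$ taken by $m(\cdot)$, and put
$$\omega_e=\min\big(1,2^{3(m(e)-m)/4}\big),\qquad W_m=\sum_e\gamma_e\omega_e^2z_e^2 .$$
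Temporarily divide the flow by $2W_m$. Then $\pi_i=\sum_{e\ni i}\gamma_e\omega_e^2z_e^2$ is a positive probability vector. The following functions are admissible, after we discard those that vanish:
$$\varphi_e=u_e1_{\{m(e)=m\}},\qquad\varphi^m_e=z_e1_{\{m(e)\ge m\}},\qquad\varphi^l_e=\omega_ez_e1_{\{m(e)=l\}}\quad(l<m).$$
They satisfy $\|Y_e\|\le\sum_{l\le m}2^{3(m-l)/4}\varphi_e^l$ and $H[\varphi]\le2^{m+1}a$. For $l<m$,
$$H[\varphi^l]\le2^{l+1}a+p(m-l)\le2^{l+1}a(1+m-l).$$
The series $\sum_s2^{-s/4}(1+s)$ converges. So Lemma 3.2 gives, after undoing the normalization,
$$\sum_{m(e)=m}\gamma_eu_ed_e\le C'\,2^ma\,W_m .$$

For a fixed edge, the sum of $2^m\omega_e^2$ over all $m\ge0$ is at most $5\cdot2^{m(e)}$. Summing over $m$ therefore gives
$$\sum_e\gamma_eu_ed_e\le C''\sum_e\gamma_eH(u_e)z_e^2\le\frac{C''}{C_0}\sum_e\gamma_eK_e\big(u_e^2+\|Y_e\|^2\big).$$
Since $u_ed_e=K_eu_e^2=d_e^2/K_e$, any $C_0\ge\max(1,5C'')$ proves the lemma. ∎

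*Proof of Theorem 3.1.* First consider a finite $V$. For $\Phi\in(L^1)^V$ with $\sum_i\Phi_i=0$, let $S(\Phi)$ be the infimum of the costs of flows with net inflow $\Phi$. The cost is convex and positively homogeneous in $\Psi$, and $S(0)=0$ by Lemma 3.3 and scaling.

For $\Phi\ne0$ put $s=\max_i\int|\Phi_i|$ and fix a density $f_0$. The flow
$$\Psi_{(i,j)}=\frac{\Phi_j-\Phi_i}{2|V|}+2sf_0$$
has net inflow $\Phi$ and cost at most $C_Vs$, for a constant $C_V$. It follows that $S$ is finite and sublinear, with $S(\Phi)\le C_Vs$.

By the Hahn–Banach theorem there are $\rho_i\in L^\infty$ with $-\sum_i\int\rho_i\Phi_i\le S(\Phi)$ for all such $\Phi$. So every flow, balanced or not, satisfies
$$\sum_{e=(i,j)}\gamma_e\Big\{D(i,j)+\int(\rho_j-\rho_i)Y_e+\frac{K_e}4\|Y_e\|^2-\frac{d_e^2}{K_e}\Big\}\ge0 .$$
Let all but one of the $\gamma_e$ tend to zero, and take the infimum over $Y_e$. This gives (3.2) on $V$, with the essential oscillation.

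Write $o=\operatorname{osc}(\rho_j-\rho_i)$. We have
$$D(i,j)+D(j,i)=\int(\rho_j-\rho_i)(f_i-f_j)\le d_eo .$$
With (3.2), this gives $o\le K_ed_e/2$ and $0\le D(i,j)\le o$. Hence $\|\rho_j-\rho_i\|_\infty\le D(i,j)+o\le K_ed_e$, which is (3.3).

Now let $V$ increase to a countable dense subset of $\Theta$, normalizing the loss to vanish at one fixed parameter value. The losses are uniformly bounded, and (3.2) is weak\* closed. So a weak\* cluster point satisfies (3.2) and (3.3) on the dense subset.

Choose versions of these countably many functions. Outside one null set, the essential bounds on all their differences hold pointwise. On that null set, give each function its value at one fixed point outside the set. The inequalities then hold with true suprema. Since $K(d)d\to0$ as $d\to0$, the loss extends to $\Theta$ by uniform continuity, and the inequalities persist. ∎

## 4 Separating Distant Parameters

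We return to assumptions (C1) and (C2). The model may now have infinitely many well separated members, and none of them may produce a spurious minimum.

We use a penalized likelihood for enlarged densities $q_i$, each a mixture of model densities. The mixing weights come from a Markov chain. It moves from $j$ to $i$ when data drawn from $q_j$ look like data from $f_i$. The penalty is proportional to the logarithm of its stationary law. This definition is circular, and a fixed point theorem resolves it. The use of Kraft's inequality to control infinitely many candidates follows Barron and Cover (1991).

Let $k\ge2$ be a multiple of $k_0$, to be chosen large in Section 5. Put
$$N=e^{H(k^{-2})},\qquad\Lambda=\log(8Nk)=O(\log k).$$
Let $\mathcal N$ be a maximal subset of $\Theta$ whose points are more than $k^{-2}$ apart. Every $\theta$ is within $k^{-2}$ of $\mathcal N$. By (C1), a set of diameter at most $\delta$ contains at most $N$ points of $\mathcal N$.

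Split $k$ observations into groups of size $k_0$. For $i\in\mathcal N$, let $A_i$ be the event that $d(T,F_i)\le\delta/2$ for more than half of the groups. If $A_i\cap A_j\neq\emptyset$, some group serves both $i$ and $j$, so $d(i,j)\le\delta$. With Hoeffding's inequality, this gives
$$\sum_{i\in\mathcal N}1_{A_i}\le N,\qquad F_i^k(A_i)\ge1-e^{-k/(18k_0)} .\tag{4.1}$$
Since $\mu^k$ is $\sigma$-finite, (4.1) shows that $\mathcal N$ is countable.

**Theorem 4.1.** *Assume (C1) and (C2). There are bounded functions $\ell_i$ and numbers $L_{ij}\ge0$, for $i,j\in\mathcal N$, such that*
$$\sum_je^{-L_{ij}}\le1,\qquad L_{ij}\le3\Lambda\ \text{ if }\ d(i,j)\le\delta/2,\tag{4.2}$$
$$\|\ell_i-\ell_j\|_\infty\le2L_{ij}+\Lambda,\tag{4.3}$$
$$F_i(\ell_j-\ell_i)\ge2d(i,j)^2-(L_{ij}+6)/k,\tag{4.4}$$
$$\int_{A_i}\exp\Big\{\sum_{t=1}^k(\ell_i-\ell_j)(x_t)\Big\}dF_i^k\le e^{\Lambda-L_{ij}/2}.\tag{4.5}$$

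*Proof.* Label $\mathcal N$ as $1,2,\dots$. Write $i\sim j$ if $d(i,j)\le\delta/2$ or the labels are consecutive. Each $i$ has at most $N+2\le3N$ such neighbours. We first work on a finite initial segment of $\mathcal N$.

Let $\mathcal M$ be the set of stochastic matrices on the segment with $M(i,j)\ge1/(6N)$ whenever $i\sim j$. It is nonempty, compact and convex, and its members are irreducible. For $M\in\mathcal M$, let $\pi$ be the stationary law and $M^*(i,j)=\pi_jM(j,i)/\pi_i$ the time reversal. Define probability densities $q_i$, with distributions $Q_i$, as the unique solution of
$$q_i=\Big(1-\frac1k\Big)f_i+\frac1{2k}\sum_j\{M(i,j)+M^*(i,j)\}\,q_j .\tag{4.6}$$

By (4.1), the matrix with $(j,i)$ entry
$$\frac{1_{\{i\sim j\}}}{6N}+\frac{Q_j^k(A_i)}{2N}$$
has row sums at most one. Increase its diagonal to make it stochastic. This defines a continuous map of $\mathcal M$ into itself. By Brouwer's theorem it has a fixed point $M$, and then
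$$Q_j^k(A_i)\le2N\,M(j,i).\tag{4.7}$$

By irreducibility, each $q_j$ dominates a positive multiple of each $f_i$. Hence the $q_j$ vanish on the same set, and all entries of $M$ are positive. With the convention $0/0=1$, put
$$\ell_i=-\log\frac{q_i}{q_1}-\frac1{2k}\log\frac{\pi_i}{\pi_1},\qquad e^{-L_{ij}}=M(j,i)M^*(i,j)=M(j,i)^2\,\frac{\pi_j}{\pi_i}.$$

The first part of (4.2) holds because $M^*$ is stochastic. If $i\sim j$, then $\pi_j\ge\pi_iM(i,j)\ge\pi_i/(6N)$. So $L_{ij}\le3\log(6N)\le3\Lambda$.

Both $M(j,i)$ and $M^*(i,j)$ lie in $[e^{-L_{ij}},1]$. Their ratio gives $|\log(\pi_j/\pi_i)|\le L_{ij}$. Also (4.6) gives $|\log(q_i/q_j)|\le L_{ij}+\log(2k)$. This proves (4.3).

Next, $q_i\ge(1-1/k)f_i$ and $d(Q_j,F_j)\le1/k$. By Pinsker's inequality,
$$\int f_i\log\frac{q_i}{q_j}\ge2\Big(d(i,j)-\frac1k\Big)_+^2-\frac2k\ge2d(i,j)^2-\frac6k .$$
This proves (4.4).

By (4.7), the left side of (4.5) is at most
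$$\Big(1-\frac1k\Big)^{-k}Q_j^k(A_i)\Big(\frac{\pi_j}{\pi_i}\Big)^{1/2}\le8N\,M(j,i)\Big(\frac{\pi_j}{\pi_i}\Big)^{1/2}=8Ne^{-L_{ij}/2}.$$
This proves (4.5).

Finally let the segment increase to $\mathcal N$. We have $\ell_1=0$ and $\|\ell_{i+1}-\ell_i\|_\infty\le7\Lambda$, so each $\ell_i$ stays bounded. Then (4.5) and $F_i^k(A_i)>0$ show that each $L_{ij}$ stays bounded.

Take a cluster point, using the weak\* topology for the $\ell_i$. Properties (4.2)–(4.4) pass to the limit. So does (4.5): apply $e^y\ge e^{y_0}(1+y-y_0)$, with $y_0$ the limiting exponent. Setting all the $\ell_i$ to zero on one null set makes (4.3) hold everywhere. ∎

## 5 Proof of the Main Theorem

Below, "for large $k$" refers to a threshold depending only on $(a,p,\delta,k_0)$. We fix one $k$ beyond all these thresholds. The constants $B_1,B_2,\dots$ depend only on the same four quantities.

### 5.1 The Loss

For $i\in\mathcal N$, apply Theorem 3.1 to the ball $\{\theta:d(\theta,i)\le\delta/4\}$. Call the resulting loss $\rho^i$, normalized by $\rho_i^i=0$, and call its divergence $D^i$. Put $\kappa=1/(kC_0^2a^2)$, so that $\|\kappa\rho_\theta^i\|_\infty\le1/k$.

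For $\theta\in\Theta$ let $\mathcal I(\theta)=\{i\in\mathcal N:d(\theta,i)\le\delta/4\}$. For large $k$ this set is nonempty, and it has at most $N$ elements. Let $w(\theta)$ be the probability vector on $\mathcal I(\theta)$ that minimizes
$$J_\theta(w)=\sum_iw_iR_i(\theta)+\frac{|w|^2}k,\qquad R_i(\theta)=F_\theta(\ell_i+\kappa\rho_\theta^i).$$
Here $|w|$ is the Euclidean norm. Define
$$\tilde\rho_\theta=\sum_iw_i(\theta)\,(\ell_i+\kappa\rho^i_\theta)+\frac{|w(\theta)|^2}k,\qquad\rho_\theta=\tilde\rho_\theta/\kappa .$$

We first locate the support of $w(\theta)$. Choose $i_0\in\mathcal N$ within $k^{-2}$ of $\theta$. For $i\in\mathcal I(\theta)$, (4.2) and (4.3) give $\|\ell_i-\ell_{i_0}\|_\infty\le7\Lambda$. So by (4.4),
$$R_i(\theta)-R_{i_0}(\theta)\ge2d(i_0,i)^2-\frac{3\Lambda+8}k-\frac{14\Lambda}{k^2}.$$
If $w_i(\theta)>0$, the first order condition for the minimum bounds the left side by $2/k$. Since $\Lambda/k\to0$, for large $k$ we obtain
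$$w_i(\theta)>0\quad\Longrightarrow\quad d(\theta,i)\le\delta/32 .\tag{5.1}$$

### 5.2 Nearby Parameters

**Lemma 5.1.** *If $0<d=d(\theta,\eta)\le\delta/8$, then*
$$\{K(d)+B_1\}\,D(\theta,\eta)\ge d^2+\operatorname{osc}^2(\rho_\eta-\rho_\theta),\tag{5.2}$$
*and $\|\rho_\eta-\rho_\theta\|_\infty\le\{K(d)+B_1\}\,d$.*

*Proof.* By (5.1), $w(\eta)$ is supported in $\mathcal I(\theta)$. Put
$$\Delta=|w(\eta)-w(\theta)|,\qquad U^2=\sum_iw_i(\eta)\operatorname{osc}^2(\rho^i_\eta-\rho^i_\theta).$$
By (3.2) and the strong convexity of $J_\theta$,
$$D(\theta,\eta)=\sum_iw_i(\eta)D^i(\theta,\eta)+\frac{J_\theta(w(\eta))-J_\theta(w(\theta))}\kappa\ \ge\ \frac{d^2+U^2}{K(d)}+\frac{\Delta^2}{k\kappa}.$$

Up to an additive constant, $\tilde\rho_\eta-\tilde\rho_\theta$ equals
$$\kappa\sum_iw_i(\eta)(\rho_\eta^i-\rho_\theta^i)+\sum_i\{w_i(\eta)-w_i(\theta)\}(\ell_i-\ell_{i_0}+\kappa\rho^i_\theta).$$
Hence $\operatorname{osc}(\rho_\eta-\rho_\theta)\le U+B_2\Delta$, with $B_2=2(7\Lambda+1)\sqrt N/\kappa$. By the Cauchy–Schwarz inequality,
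$$(U+B_2\Delta)^2\le\big\{K(d)+k\kappa B_2^2\big\}\Big\{\frac{U^2}{K(d)}+\frac{\Delta^2}{k\kappa}\Big\}.$$
This proves (5.2) with $B_1=k\kappa B_2^2$. The supremum bound follows from (5.2) just as (3.3) followed from (3.2). ∎

In particular, $\theta\mapsto\rho_\theta$ is uniformly continuous.

### 5.3 Distant Parameters

**Lemma 5.2.** *Put $\tau=\delta^2/2^{13}$. Suppose $d(G,F_\theta)\le k^{-2}$ and $n\ge k^3$. With probability at least $1-B_3e^{-n/B_3}$,*
$$P_n(\tilde\rho_\eta-\tilde\rho_\theta)\ge\tau/4\qquad\text{for all }\eta\text{ with }d(\eta,\theta)>\delta/8 .$$

*Proof.* Let $i\in\mathcal N$ be within $k^{-2}$ of $\theta$, so that $d(G,F_i)\le2k^{-2}$. Call an event *likely* if its probability has a lower bound of the stated form. We first show that the following is likely:
$$P_n(\ell_j-\ell_i)\ge\tau\qquad\text{for all }j\in\mathcal N\text{ with }d(i,j)\ge\delta/16 .\tag{5.3}$$
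Put $L_*=16\tau k$. For large $k$ we have $L_*\ge16\Lambda\ge16$.

*Case $L_{ij}\le L_*$.* By (4.2) there are at most $e^{L_*}$ such $j$. For large $k$, (4.3) gives $\operatorname{osc}(\ell_j-\ell_i)\le k$. Then (4.4) gives
$$G(\ell_j-\ell_i)\ge64\tau-16\tau-8/k\ge2\tau .$$
Hoeffding's inequality and a union bound settle this case.

*Case $L_{ij}>L_*$.* Couple the sample with an iid sample $Z_1,\dots,Z_n$ from $F_i$, so that corresponding observations differ with probability at most $2k^{-2}$. It is likely that at most $3n/k^2$ of them differ.

Cut the $Z$'s into $m=\lfloor n/k\rfloor$ blocks of size $k$. Call a block *good* if it lies in $A_i$. By (4.1), for large $k$ it is likely that at most $2m/k^2$ blocks are not good. Then at most $3n/k^2$ indices lie outside the good blocks.

For each $j$ and each block define
$$\xi=1_{\{\text{block is good}\}}\Big\{\sum_{t\in\text{block}}(\ell_i-\ell_j)(Z_t)+\frac{L_{ij}}2-\Lambda\Big\}.$$
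By (4.5), $\mathbb Ee^\xi\le2$. So the sum of $\xi$ over the $m$ blocks exceeds $L_{ij}+m$ with probability at most $e^{-L_{ij}}(2/e)^m$. By (4.2), it is likely that this happens for no $j$.

On these events, for large $k$, the sum of $(\ell_i-\ell_j)(Z_t)$ over the good blocks is at most
$$L_{ij}+m-\frac{6m}7\cdot\frac{7L_{ij}}{16}\ \le\ -\frac{mL_{ij}}4\ \le\ -\frac{nL_{ij}}{8k}.$$
By (4.3), $\|\ell_i-\ell_j\|_\infty\le3L_{ij}$. Including the remaining indices and replacing the $Z$'s by the actual sample changes the sum by at most $27nL_{ij}/k^2$. Thus, for large $k$,
$$P_n(\ell_j-\ell_i)\ge\frac{L_{ij}}{16k}\ge\tau .$$
This proves that (5.3) is likely.

Now let $d(\eta,\theta)>\delta/8$. By (5.1), for large $k$ every $j$ with $w_j(\eta)>0$ has $d(i,j)\ge\delta/16$. So (5.3) implies $P_n(\tilde\rho_\eta-\ell_i)\ge\tau-1/k$.

Comparing $w(\theta)$ with the unit mass at $i$ gives $F_\theta(\tilde\rho_\theta-\ell_i)\le2/k$. Also $\|\tilde\rho_\theta-\ell_i\|_\infty\le7\Lambda+1$. Hence $G(\tilde\rho_\theta-\ell_i)\le\tau/4$ for large $k$. By Hoeffding's inequality it is likely that $P_n(\tilde\rho_\theta-\ell_i)\le\tau/2$. Subtracting proves the lemma. ∎

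### 5.4 Completion of the Proof

*Proof of Theorem 2.1.* We take $B\ge k^2$. Both bounds are then trivial for $\varepsilon>k^{-2}$, so assume $\varepsilon\le k^{-2}$.

(i) By Lemma 5.2 and the law of large numbers, $G\rho_\eta>G\rho_\theta$ for each $\eta$ with $d(\eta,\theta)>\delta/8$. So suppose $0<d=d(\eta,\theta)\le\delta/8$ and $G\rho_\eta\le G\rho_\theta$. Put $o=\operatorname{osc}(\rho_\eta-\rho_\theta)$ and $K'=K(d)+B_1$.

Then $D(\theta,\eta)\le\varepsilon o$, and (5.2) gives $d^2\le K'\varepsilon o-o^2$. Hence
$$d\le K'\varepsilon/2 .\tag{5.4}$$
Thus either $d\le B_1\varepsilon$ or $d\le K(d)\varepsilon$. In the second case $u(d)\le\varepsilon$, so $d\le C_0\varepsilon H(\varepsilon)$. This proves (i) when $B\ge B_1+C_0a$. The case $\varepsilon=0$ shows that $\rho$ defines a divergence.

(ii) By enlarging $B$, we may assume that $n$ exceeds any threshold depending only on $(a,p,\delta,k_0)$. Lemma 5.2 then excludes all $\eta$ with $d(\eta,\theta)>\delta/8$, except on an event of probability at most $1/(2n)$.

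By (C1), the ball of radius $\delta/8$ about $\theta$ has an $n^{-2}$-net with at most $e^{H(n^{-2})}$ points. Put
$$t=\sqrt{\frac{H(n^{-2})+\log(2n)}{2n}}\le1 .$$
By Hoeffding's inequality, except on an event of probability at most $1/(2n)$, every net point $\eta'$ satisfies
$$(G-P_n)(\rho_{\eta'}-\rho_\theta)\le t\operatorname{osc}(\rho_{\eta'}-\rho_\theta).$$
By Lemma 5.1 and (3.1), $d(\eta,\eta')\le n^{-2}$ implies $\operatorname{osc}(\rho_\eta-\rho_{\eta'})\le\beta$, where $\beta=B_4n^{-2}\log^2n$.

So if $\eta\ne\theta$ is in the ball and $P_n\rho_\eta\le P_n\rho_\theta$, then $D(\theta,\eta)\le(\varepsilon+t)o+2\beta$. By (5.2),
$$d^2\le K'^2(\varepsilon+t)^2/4+2K'\beta .$$
Since $K'\ge1$, this gives (5.4) with $\varepsilon$ replaced by $\varepsilon+t+\sqrt{8\beta}$. That quantity is at most $\varepsilon+B\sqrt{(\log n)/n}$ for large $B$. If the latter exceeds one there is nothing to prove. Otherwise conclude as in (i). ∎

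**Remark 5.1.** If the model is closed in $L^1$, its closed balls of radius $\delta/8$ are compact. A global minimizer of $G\rho_\eta$ then exists whenever $d(G,F_\theta)\le k^{-2}$. A global minimizer of $P_n\rho_\eta$ exists on the event of Lemma 5.2. ⋄

## 6 Necessity of the Logarithm

The minimum distance functional has bias $O(\varepsilon)$ in every model. We now show that decomposable divergences cannot always match this. The example rests on the failure of $L^1$ estimates for the Laplacian, a phenomenon going back to Ornstein (1962). In this section $c$ and $C$ are positive universal constants that may change from line to line.

**Theorem 6.1.** *There is a compact model on the unit square, satisfying (C1) with $p=2$, $\delta=1$, and satisfying (C2), with the following property. Let $\rho$ be any real-valued integrable loss that defines a divergence on it, and let $\varepsilon>0$ be below a universal threshold. Then there are a parameter $\theta$ and a point $y$ such that, for $G=(1-\varepsilon)F_\theta+\varepsilon\delta_y$:*

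*(a) $\theta$ does not minimize $\eta\mapsto G\rho_\eta$;*

*(b) every $\eta\ne\theta$, and hence every global minimizer, satisfies $d(\eta,\theta)\ge c\,\varepsilon\log(1/\varepsilon)$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to one on $|z|\le1/8$ and zero on $|z|\ge1/4$. For a large integer $m$ put
$$v(z)=\chi(z/m)\operatorname{Re}(1/z)\quad(z\in\mathbb Z^2\setminus\{0\}),\qquad v(0)=0 .$$
Regard $v$ as a function on $\mathbb Z_m^2$, using representatives of least norm. It is odd, $|v|\le1$, and $cm\le\sum|v|\le Cm$.

Let $\Delta$ be the nearest neighbour Laplacian. Since $\operatorname{Re}(1/z)$ is harmonic, Taylor's formula gives $|\Delta v(z)|\le C|z|^{-5}$ for $2\le|z|\le m/8-1$. For larger $|z|$ we have $|\Delta v(z)|\le Cm^{-3}$. Hence
$$\sum_z|z|_1\,|\Delta v(z)|\le C .\tag{6.1}$$

We also claim that
$$\sum_z|v(z+t)-v(z)|\ge c\log m\qquad\text{for all }t\neq0 .\tag{6.2}$$
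First let $|t|\le\sqrt m$. On the annulus $2|t|\le|z|\le m/16$,
$$v(z+t)-v(z)=-\operatorname{Re}(t/z^2)+O(|t|^2/|z|^3),$$
and the error terms sum to $O(|t|)$. The map $z\mapsto z'=(1+\sqrt{-1})z$ is injective on the lattice, and
$$|\operatorname{Re}(t/z^2)|+2|\operatorname{Re}(t/z'^2)|\ge|t|/|z|^2 .$$
Summing this over $2|t|\le|z|\le m/32$ shows that the main terms contribute at least $c|t|\log m$.

If instead $|t|>\sqrt m$, sum over $|z|\le m^{1/4}$. There $\sum|v(z)|\ge cm^{1/4}$ and $\sum|v(z+t)|\le C$. This proves (6.2).

*The model.* Divide the unit square into $m^2$ equal cells indexed by $x\in\mathbb Z_m^2$. For $\theta\in\mathbb Z_m^2$, let $f_{m,\theta}$ equal $1+v(x-\theta)/2$ on cell $x$. The model consists of the uniform density and all $f_{m,\theta}$ with $m\in\{m_0,m_0^2,\dots\}$, where $m_0$ is a large fixed integer.

The distance from $f_{m,\theta}$ to the uniform density lies between $c/m$ and $C/m$. With (6.2), this shows that for large $m_0$ every other member of the model is at distance at least $cm^{-2}\log m$ from $f_{m,\theta}$.

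The uniform density and the members with $m\ge2C/r$ form a set of diameter at most $r$. Only $O(r^{-2})$ members remain. So the model is compact and satisfies (C1) with $p=2$. Condition (C2) follows from Remark 2.2.

*The lower bound.* Fix $m$. Suppose that each $\theta\in\mathbb Z_m^2$ minimizes the expected loss under $(1-\varepsilon)F_\theta+\varepsilon\delta_y$, for every $y$. Then $\varepsilon(\rho_\theta-\rho_\eta)\le D(\theta,\eta)$ pointwise.

For a lattice edge $e=\{\theta,\eta\}$ put $S_e=D(\theta,\eta)+D(\eta,\theta)>0$. Thus $\|\rho_\theta-\rho_\eta\|_\infty\le S_e/\varepsilon$. Let $\bar\rho_\theta(x)$ be the average of $\rho_\theta$ over cell $x$. Since $\sum_z\Delta v(z)=0$,
$$\sum_eS_e=\frac1{2m^2}\sum_{\theta,x}\bar\rho_\theta(x)\,\Delta v(x-\theta)=\frac1{2m^2}\sum_z\Delta v(z)\sum_x\{\bar\rho_{x-z}(x)-\bar\rho_x(x)\}.$$

Join $x$ to $x-z$ by a translate of one fixed lattice path of length $|z|_1$. As $x$ varies, each step of the path uses each edge at most once. So the inner sum is at most $|z|_1\sum_eS_e/\varepsilon$ in absolute value. By (6.1), $\varepsilon\le C_1/m^2$ for a universal $C_1$.

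Given a small $\varepsilon$, choose the least power $m$ of $m_0$ with $m^2>C_1/\varepsilon$. Then (a) holds for some $f_{m,\theta}$ and some $y$. For this $m$ we have $m^{-2}\log m\ge c\,\varepsilon\log(1/\varepsilon)$, which gives (b). ∎

## 7 Examples

### 7.1 Location-Scale Models

Consider $\sigma^{-1}f((x-\mu)/\sigma)$ with $\mu\in\mathbb R$ and $\sigma>0$, where $f(x)$ and $xf(x)$ have bounded variation. This includes the normal, Cauchy, exponential and uniform families.

The members within distance $1/2$ of $f$ have parameters in a compact set. On that set, the map from parameters to densities is Lipschitz in $L^1$. By equivariance, (C1) holds with $p=2$ and $\delta=1/2$. Two suitable sample quantiles give a consistent equivariant estimator, so (C2) holds.

The same argument applies to the $q$-variate normal family with $p=q(q+3)/2$, using the sample mean and covariance.

### 7.2 Normal Mixture Models

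Consider mixtures of at most $J$ normal densities on $\mathbb R^q$, with all weights at least $w_0>0$. The means and the positive definite covariance matrices are unrestricted. Condition (C2) holds at any accuracy by Ashtiani et al. (2020), who show that such mixtures can be estimated uniformly in total variation.

For (C1) take $\delta=w_0/2$. Let $f$ and $g$ be members with $d(f,g)\le\delta$, and let $\phi$ be a component of $g$. Since $w_0\phi\le g$, we have $\int\min(w_0\phi,f)\ge w_0/2$. So some component $\phi'$ of $f$ satisfies
$$\int\min(\phi,\phi')\ge\frac{w_0}{2J}.$$
After standardizing by $\phi'$, the parameters of $\phi$ therefore lie in a fixed compact set. This gives (C1) with $p=Jq(q+3)/2+J-1$.

Theorem 2.1 thus provides a divergence with a uniformly robust global minimizer. For $J\ge2$ and $w_0\le1/2$ the likelihood is unbounded in this model (Kiefer and Wolfowitz, 1956). For $q=1$ the objectives (1.2) are unbounded by Theorem 5.1 of Kuchibhotla et al. (2017). The DPD fails for a different reason.

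**Theorem 7.1.** *Let $q=1$, $J=3$, $w_0=1/6$ and $0<\alpha\le1$. There is $c>0$ such that, for every $\varepsilon>0$, some $\theta$ and some density $g$ with $d(g,f_\theta)\le\varepsilon$ have the following property. Every $\eta$ whose DPD from $g$ is within $1$ of the infimum satisfies $d(\eta,\theta)\ge c$.*

*Proof.* Let $\phi_{\mu,\sigma}$ be the $N(\mu,\sigma^2)$ density, and put $h=\frac13(\phi_{-3,1}+\phi_{3,1})$. Take
$$f_\theta=h+\tfrac13\phi_{0,\sigma},\qquad g=h+\tfrac16(\phi_{-\varepsilon\sigma,\sigma}+\phi_{\varepsilon\sigma,\sigma}),$$
so that $d(g,f_\theta)\le\varepsilon$. We let $\sigma\to0$.

The DPD integrand $f^{1+\alpha}-(1+1/\alpha)gf^\alpha+g^{1+\alpha}/\alpha$ lies between $0$ and $|g-f|^{1+\alpha}/\alpha$. Replacing $h$ by $\frac23\phi_{0,1}$ in $g$ gives a member of the model. So the infimum of the DPD stays bounded.

The change of scale $x=\sigma y$ multiplies the DPD by $\sigma^\alpha$. Take any sequence of near minimizers with $\sigma\to0$. Along a subsequence, their rescaled densities then converge almost everywhere to $\frac16(\phi_{-\varepsilon,1}+\phi_{\varepsilon,1})$.

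Along a further subsequence, each rescaled component converges either to a normal density or, almost everywhere, to zero. The limit is not a multiple of a normal density, so at least two components converge to normal densities. On the original scale these two concentrate at the origin.

At most one component is left to approximate $h$ outside $[-1,1]$. On that set, $h$ is at a positive $L^1$ distance from all multiples of normal densities. This distance does not depend on $\varepsilon$, so the claim holds for all small $\sigma$. ∎

## 8 Concluding Remarks

Under (C1) and (C2), spurious global minimizers are a defect of particular divergences and can be avoided within the class of $M$-estimators. A single loss is Fisher consistent on the whole model and uniformly robust at every contamination level, and its global minimizer needs no root selection rule. The worst case bias is of order $\varepsilon\log(1/\varepsilon)$.

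The result has limits. The loss comes from separation and fixed point theorems, and we give no formula or algorithm for it. We do not claim efficiency: on pure data, Theorem 2.1 gives only the rate $n^{-1/2}(\log n)^{3/2}$. The constant $B$ produced by the proof is large. Theorem 6.1 establishes the order in $\varepsilon$ but not the dependence on $p$, and particular models may allow bias $O(\varepsilon)$. Finally, normal mixtures with arbitrarily small weights violate (C1). We do not know whether they admit a decomposable divergence with a uniformly robust global minimizer.
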